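# Strong convergence for common solutions of variational inequalities, fixed point problems and monotone inclusions with arbitrary resolvent parameters on domains with nonempty intrinsic core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, we approximate a common element of the solution set of a continuous monotone variational inequality, the zero sets of countably many maximal monotone mappings, and the fixed point set of a continuous asymptotically κ-strict pseudocontractive mapping in the intermediate sense. The maximal monotone mappings are accessed only through resolvents with prescribed parameters $r_n$, each used once per mapping. Suppose that a common element exists and that these mappings have a closed convex domain $C$ with a given point in its intrinsic core. Then, for every positive sequence $\{r_n\}$, our algorithm converges strongly to the common element selected by a strongly monotone Lipschitz variational inequality. The condition on $C$ is exact. If its intrinsic core is empty and the parameters are sufficiently small, then no deterministic or randomized resolvent method converges almost surely, even weakly, to a zero of every subdifferential that has domain $C$ and a zero. This corrects and extends a theorem of Qiu, Chen and Ceng.

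*Keywords:* Proximal method, vanishing resolvent parameters, intrinsic core, hierarchical variational inequality, strong convergence.

*2020 MSC:* 47H05, 47H09, 47J25, 49J40.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. We write $F(T)$ for the fixed point set of $T$, and $VI(C,\mathcal A)$ for the set of $u\in C$ with $\langle\mathcal Au,z-u\rangle\ge0$ for all $z\in C$. For a maximal monotone mapping $A:H\to2^H$, we put $J_r^A=(I+rA)^{-1}$ and denote by $A^0u$ the element of least norm in $Au$.

The following class of mappings is due to Sahu, Xu and Yao.

**Definition 1.1** ([18])**.** A mapping $T:C\to C$ is *asymptotically κ-strict pseudocontractive in the intermediate sense*, where $\kappa\in[0,1)$, if there are nonnegative sequences $\gamma_n\to0$ and $c_n\to0$ such that, for $x,y\in C$ and $n\ge1$,
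$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|x-T^nx-(y-T^ny)\|^2+c_n.\tag{1.1}$$

Qiu, Chen and Ceng [14] studied the intersection $\Omega$ of $F(T)$, $VI(C,\mathcal A)$ and the zero sets of finitely many maximal monotone mappings defined on $C$. They assumed that $T$ is uniformly continuous, $\mathcal A$ is monotone and Lipschitz, and $\Omega$ is nonempty and bounded. Their Theorem 3.1 asserts that a CQ algorithm converges strongly to $P_\Omega x$ for **arbitrary** resolvent parameters $r_n>0$. Its proof, however, applies the demiclosedness principle to a mapping that changes with $n$. Example 3.5 below shows that the assertion fails for every sequence $r_n\to0$.

Other results restrict the decay of $r_n$. Rockafellar [17], Solodov and Svaiter [19], and Bauschke and Combettes [2] keep $r_n$ away from zero, as does the recent common solution theorem of Uba [21] for countable families. Brézis and Lions [5] obtain weak convergence when $\sum r_n^2=\infty$, or when $\sum r_n=\infty$ for a subdifferential. Güler [9] obtains convergence of function values when $\sum\sqrt{r_n}=\infty$, and Jang, Das Gupta and Ryu [11] give an exact lower bound for finitely many proximal steps with prescribed parameters. The recent viscosity theorem in [24] admits $r_n\to0$ under a condition that ties the viscosity weights to a power of $r_n$.

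This leaves the question of whether some other algorithm can achieve what [14] asserts. The answer depends on a geometric property of $C$.

**Definition 1.2.** The *intrinsic core* $\operatorname{icr}C$ is the set of $a\in C$ such that, for each $z\in C$, there is $\varepsilon>0$ with $a+\varepsilon(a-z)\in C$.

The intrinsic core is nonempty if $C$ has an interior point, is finite-dimensional, or has a centre of symmetry. The last case covers the Hilbert cube and the order intervals of $L^2(0,1)$, which have no interior points. The positive cone of $\ell^2$ has empty intrinsic core.

In this paper we prove that strong convergence for all positive sequences $\{r_n\}$ and all maximal monotone mappings with domain $C$ and a common zero is achievable if and only if $\operatorname{icr}C\ne\emptyset$. The main tool is Lemma 2.5, which replaces local boundedness on sets without interior. Our algorithm also dispenses with the boundedness of $\Omega$, the uniform continuity of $T$ and the Lipschitz continuity of $\mathcal A$. It solves the hierarchical variational inequality of [14] without assumptions on the iterates.

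Several ingredients come from earlier work. The outer iteration is of the hybrid steepest descent type of Yamada [23] and Marino and Xu [12]. The inner procedure adapts the localization by balls and quadratics in [6, 8], and its Cauchy estimate follows the shrinking projection method [20]. The converse uses a resisting oracle in the sense of Nemirovsky and Yudin [13] and a switching argument in the spirit of Bakushinskii [1].

## 2. Preliminaries

**Lemma 2.1** ([3, 16])**.** *Let $A$ be maximal monotone.*

(i) *The sets $A^{-1}0$ and $\overline{\operatorname{dom}A}$ are closed and convex, and $\|J_r^Au-p\|^2\le\|u-p\|^2-\|u-J_r^Au\|^2$ for $p\in A^{-1}0$.*

(ii) *The graph of $A$ is sequentially closed in the strong × weak and weak × strong topologies.*

(iii) *If $u\in\operatorname{dom}A$, then $J_r^Au\to u$ and $(u-J_r^Au)/r\to A^0u$ as $r\downarrow0$.*

(iv) *If $\mathcal A:C\to H$ is monotone and hemicontinuous, then $\mathcal A+N_C$ is maximal monotone, with domain $C$ and zero set $VI(C,\mathcal A)$.*

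**Lemma 2.2** ([18])**.** *Let $T:C\to C$ be continuous and satisfy (1.1). Then $F(T)$ is closed and convex, and*
$$\|T^jx-T^jy\|\le\frac{\kappa\|x-y\|+\sqrt{(1+(1-\kappa)\gamma_j)\|x-y\|^2+(1-\kappa)c_j}}{1-\kappa}.$$
*If $x_n\in C$, $x_n\rightharpoonup z$ and $\limsup_j\limsup_n\|x_n-T^jx_n\|=0$, then $z\in F(T)$.*

**Lemma 2.3** ([22])**.** *Let $a_m\ge0$ and $a_{m+1}\le(1-t_m)a_m+t_mb_m$ for large $m$, where $t_m\in[0,1]$, $\sum t_m=\infty$ and $\limsup b_m\le0$. Then $a_m\to0$.*

The next proof uses the familiar device of convex series; compare [10].

**Lemma 2.4.** *Let $a\in\operatorname{icr}C$, let $B\subset C$ be nonempty, bounded and convex, and put $K=(1-t)B+ta$ with $0<t<1$. Then $\overline{K+s(K-K)}\subset\operatorname{icr}C$ for some $s>0$.*

*Proof.* We may assume $a=0$. First, $-\delta B\subset C$ for some $\delta>0$. Otherwise there are $z_k\in B$ with $-4^{-k}z_k\notin C$ for $k\ge1$. The point $z=\sum_k2^{-k}z_k$ lies in $C$, so $-\varepsilon z\in C$ for some $\varepsilon\in(0,1]$. Also $\varepsilon(z-2^{-k}z_k)\in C$. Taking the midpoint gives $-\varepsilon2^{-k-1}z_k\in C$, a contradiction for large $k$.

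It follows that
$$K+s(K-K)\subset\lambda C,\qquad\lambda=(1-t)(1+s+s/\delta),$$
and $\lambda<1$ for small $s$. The set $\lambda C$ is closed. To see that it lies in $\operatorname{icr}C$, let $u=\lambda z'$ with $z'\in C$, let $z\in C$, and choose $\delta'>0$ with $-\delta'z\in C$. Then
$$u+\varepsilon(u-z)=(1+\varepsilon)\lambda z'+(\varepsilon/\delta')(-\delta'z)\in C$$
for small $\varepsilon>0$, because the two coefficients have sum less than one and $0\in C$. □

A maximal monotone mapping whose domain has interior points can be reconstructed from its values on a dense set; see [4]. That theory rests on local boundedness [15]. In the following lemma, $K$ need not have interior points.

**Lemma 2.5.** *Let $A$ be maximal monotone, and let $K$ be a convex set with $\overline{K+s(K-K)}\subset\operatorname{dom}A$ for some $s>0$. Let $D$ be a dense subset of $K$ and let $q\in K$. Then there are $u_k\in D$ such that $u_k\to q$ and*
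$$\limsup_{k\to\infty}\ \sup_{v\in Au_k}\langle v,u_k-q\rangle\le0.$$

*Proof.* By monotonicity,
$$\langle v,u-q\rangle\le\langle v',u-q\rangle\quad\text{if }v\in A(q+t(u-q)),\ v'\in A(q+t'(u-q)),\ t<t'.\tag{2.1}$$
With $\inf\emptyset=+\infty$, define
$$\Lambda(u,q)=\inf\{\langle v,u-q\rangle:\ t>1,\ v\in A(q+t(u-q))\}.$$
Then $\langle v,u-q\rangle\le\Lambda(u,q)$ for $v\in Au$.

Call a triple $(K,D,q)$, consisting of a convex set, a dense subset and a point of the set, *singular* if there are $\eta,\varepsilon>0$ such that $\Lambda(u,q)\ge\eta$ for all $u\in D$ with $\|u-q\|<\varepsilon$. It suffices to show that the given triple is not singular. By Lemma 2.1(ii), the sets
$$E_N=\{z:\ \|v\|\le N\text{ for some }v\in Az\},\qquad N=1,2,\dots,$$
are closed. Their union is $\operatorname{dom}A$.

*Claim.* Let $(K,D,q)$ be singular and $1<\tau\le2$. Put $K'=q+\tau(K-q)$ and $D'=q+\tau(D-q)$, and suppose $K'\subset\operatorname{dom}A$. Then, for each $N$, there are points $q'\in K'\setminus E_N$ arbitrarily close to $q$ for which $(K',D',q')$ is singular.

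We may decrease $\varepsilon$ at will, so assume $\eta/\varepsilon>N$. Put
$$m=\inf\{\Lambda(u,q):u\in D,\ \|u-q\|<\varepsilon\}.$$
Then $m\ge\eta$, and $m<\infty$ because $K'\subset\operatorname{dom}A$. Choose $u_0\in D$ with $\|u_0-q\|<\varepsilon$ and $\Lambda(u_0,q)<\tau m$. For $t\in(1,\tau)$, the point $b=q+t(u_0-q)$ lies in $K'$. By (2.1), for $t$ close to $1$ there is $w\in Ab$ with
$$\langle w,b-q\rangle<\tau m.$$

Choose $\theta\in(0,1)$ with $(1-\theta)t>1$, and put $q'=\theta q+(1-\theta)b$. Then $q'\in K'$ and $\|q'-q\|<\tau\varepsilon$. Every $v\in Aq'$ satisfies $\langle v,u_0-q\rangle\ge\Lambda(u_0,q)\ge\eta$. Hence $\|v\|>N$, so $q'\notin E_N$.

Let $u'\in D'$ be so close to $q'$ that $\|u'-q\|<\tau\varepsilon$, and let $v\in Au'$. Then $u'=q+\tau(u-q)$ with $u\in D$ and $\|u-q\|<\varepsilon$, so $\langle v,u'-q\rangle\ge\tau m$. Therefore
$$\begin{aligned}\Lambda(u',q')\ge\langle v,u'-q'\rangle&=\theta\langle v,u'-q\rangle+(1-\theta)\langle v,u'-b\rangle\\&\ge\theta\tau m+(1-\theta)\langle w,u'-b\rangle.\end{aligned}$$
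As $u'\to q'$, the last expression tends to
$$\theta\tau m-\theta(1-\theta)\langle w,b-q\rangle>\theta^2\tau m>0.$$
This proves the claim.

Now suppose that the given triple $(K_0,D_0,q_0)=(K,D,q)$ is singular. Choose $\tau_k\in(1,2]$ with $\prod_{k\ge0}\tau_k\le1+s$, and put $P_k=\prod_{i<k}\tau_i$. We apply the claim repeatedly, with $K_{k+1}=q_k+\tau_k(K_k-q_k)$.

To justify this, we check by induction that $K_k=z_k+P_k(K-z_k)$ for some $z_k\in K$. If $q_k=z_k+P_k(z-z_k)$ with $z\in K$, the next centre is
$$z_{k+1}=\frac{(P_k-1)z_k+(\tau_k-1)P_kz}{P_{k+1}-1}\in K.$$
Thus every $K_k$ lies in $K+s(K-K)\subset\operatorname{dom}A$.

Let $U_0$ be the closed unit ball about $q_0$. Given $U_k$, use the claim to choose $q_{k+1}\notin E_{k+1}$ in its interior. Then choose a closed ball $U_{k+1}\subset U_k$ about $q_{k+1}$, of positive radius at most $2^{-k-1}$, that misses $E_{k+1}$. The points $q_k$ converge to a point of $\overline{K+s(K-K)}\subset\operatorname{dom}A$ that lies in no $E_N$. This is a contradiction. □

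**Lemma 2.6.** *Suppose that $0\in C$ and $\operatorname{icr}C=\emptyset$. For all $R,\eta>0$ there is $L(R,\eta)<\infty$ with the following property. For each $u\in C$ with $\|u\|\le4$, there are an $L(R,\eta)$-Lipschitz affine function $\ell$ on $H$ and a point $z\in C$ such that*
$$\ell\le0\text{ on }C,\qquad\ell(u)>-\eta,\qquad\ell(z)=-R,\qquad\|z\|\le5.$$

*Proof.* Since $u\notin\operatorname{icr}C$, there is $z\in C$ with $u+\varepsilon(u-z)\notin C$ for all $\varepsilon>0$. Moving $z$ towards $u$, we may assume $\|z\|\le5$. Take $\varepsilon=\eta/R$. By separation, there is a continuous affine $\ell$ with $\ell\le0$ on $C$ and $(1+\varepsilon)\ell(u)-\varepsilon\ell(z)>0$. Then $\ell(z)<0$, and after normalizing to $\ell(z)=-R$ we have $\ell(u)>-\eta$.

The weakly open sets $\{\ell>-\eta\}$ obtained in this way cover the weakly compact set $\{u\in C:\|u\|\le4\}$. A finite subcover gives a common Lipschitz constant. □

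## 3. Iterative algorithm and strong convergence theorem

Let $\{r_n\}_{n\ge0}$ be any positive sequence. Let $A_i$, $i\in\mathcal I$, be maximal monotone mappings, where $\mathcal I=\{1,\dots,N\}$ or $\mathcal I=\{1,2,\dots\}$, and put $A_0=\mathcal A+N_C$. For each $i\in\mathcal I$, the successive evaluations of the resolvent of $A_i$ use $r_0,r_1,\dots$, once each and in this order.

Fix rational probability vectors $(\pi^k_*,\pi^k_0,\dots,\pi^k_{2k})$, $k\ge0$, such that every finitely supported rational probability vector, padded with zeros, occurs for infinitely many $k$.

**Inner procedure.** Suppose first that $r_n\to0$. Given $A=A_i$ with $i\in\mathcal I$, points $a,x\in H$ and $\varepsilon>0$, put $Q=H$ and $\xi_0=x$. For $j=0,1,\dots$, let $s_j$ be the next unused parameter and compute
$$\begin{cases}u_j=\xi_j\ \text{ if }j=2k,\qquad u_j=\pi^k_*a+\sum_{l=0}^{2k}\pi^k_ly_l\ \text{ if }j=2k+1,\\[2pt] y_j=J^A_{s_j}u_j,\qquad v_j=(u_j-y_j)/s_j,\\[2pt] h_j(z)=\langle z-x+v_j,\,z-y_j\rangle,\qquad\Psi_j=\max_{l\le j}h_l,\\[2pt] \xi_{j+1}=\operatorname{argmin}_{z\in Q}\Psi_j(z).\end{cases}\tag{3.1}$$
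As soon as $\Psi_j(\xi_{j+1})\ge-\varepsilon^2$, return $\mathcal R(A,a,x,\varepsilon)=\xi_{j+1}$. In this case we set $r_*=1$.

If $r_n\not\to0$, fix $r_*\in(0,1]$ with $r_n\ge r_*$ infinitely often. For $i\in\mathcal I$, the procedure then evaluates $J^{A_i}_{r_n}x$ for successive unused $n$ and returns the first value with $r_n\ge r_*$.

For $A=A_0$ and $a,x\in C$, we always use (3.1), with $Q=C$ and with its second line replaced by $y_j=u_j$, $v_j=\mathcal Au_j$.

**Theorem 3.1.** *Let $\{r_n\}$ be an arbitrary positive sequence. Let $\mathcal A:C\to H$ be monotone and $a_0\in C$, where either $\mathcal A$ is continuous, or $\mathcal A$ is hemicontinuous and $a_0\in\operatorname{icr}C$. Let $T:C\to C$ be continuous and satisfy (1.1), and let $M:H\to H$ be strongly monotone and Lipschitz. For $i\in\mathcal I$, let $A_i$ be maximal monotone, $C_i=\overline{\operatorname{dom}A_i}$ and $a_i\in H$. If $r_n\to0$, assume that each $A_i$ satisfies one of the following conditions:*

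(D1) *$a_i\in\operatorname{icr}C_i\subset\operatorname{dom}A_i$;*

(D2) *each point of $C_i$ has a neighbourhood $U$ such that $A_i^0$ is bounded on $U\cap\operatorname{dom}A_i$.*

*Suppose that $\Omega=\bigcap_{i\in\mathcal I}A_i^{-1}0\cap VI(C,\mathcal A)\cap F(T)$ is nonempty. Starting from $x_1\in C$, define*
$$\begin{cases}w_{m,i}=\mathcal R(A_i,a_i,x_m,\varepsilon_m),\qquad i\in\{0\}\cup\mathcal I,\ i\le m,\\[2pt] k_m\in\operatorname{argmax}_{m\le k\le2m}\|x_m-T^kx_m\|,\qquad w_{m,T}=\beta x_m+(1-\beta)T^{k_m}x_m,\\[2pt] z_m=\text{a point farthest from }x_m\text{ among }w_{m,T}\text{ and the }w_{m,i},\\[2pt] x_{m+1}=P_C(z_m-\sigma_mMz_m),\end{cases}\tag{3.2}$$
*where, with $\omega_m=\max_{m\le k\le2m}(\gamma_k+c_k)$,*

(i) *$\kappa<\beta<1$;*

(ii) *$\sigma_m>0$, $\sigma_m\to0$ and $\sum\sigma_m=\infty$;*

(iii) *$0<\varepsilon_m\le1$ and $\varepsilon_m+\omega_m=o(\sigma_m)$.*

*Then every call of $\mathcal R$ stops, and $\{x_m\}$ converges strongly to the unique $p_0\in\Omega$ satisfying*
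$$\langle Mp_0,p-p_0\rangle\ge0,\qquad\forall p\in\Omega.\tag{3.3}$$
*In particular:*

(1) *If $Mz=z-x$ for a given $x\in H$, then $x_m\to P_\Omega x$.*

(2) *Let $V$ be bounded and linear with $\langle Vz,z\rangle\ge\bar\gamma\|z\|^2$, let $f:H\to H$ be an $\eta$-contraction, and let $0<\mu<\bar\gamma/\eta$. If $M=V-\mu f$, then the limit satisfies $\langle(V-\mu f)p_0,p-p_0\rangle\ge0$ for all $p\in\Omega$.*

Conditions (ii) and (iii) do not involve $\{r_n\}$ and can always be met, for instance by $\sigma_m=1/m+\sqrt{\omega_m}$ and $\varepsilon_m=m^{-2}$.

*Proof.* The proof has five steps.

**Step 1.** *The points $\xi_j$ in (3.1) converge and carry an error bound.*

Run (3.1) without the stopping test, and put $p=J_1^Ax\in Q$. Since $x-p\in Ap$ and $v_j\in Ay_j$, we have $h_j(p)\le0$. The function $\Psi_j-\|\cdot\|^2$ is a maximum of finitely many continuous affine functions. Hence $\xi_{j+1}$ exists, is unique, and satisfies
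$$\Psi_j(z)\ge\Psi_j(\xi_{j+1})+\|z-\xi_{j+1}\|^2,\qquad z\in Q.$$
Put $\rho_{j+1}=-\Psi_j(\xi_{j+1})$. Taking $z=p$ and $z=\xi_k$, and using that $\Psi_j$ increases with $j$, we get
$$\|\xi_j-p\|^2\le\rho_j,\qquad\|\xi_k-\xi_j\|^2\le\rho_j-\rho_k\quad(k>j\ge1).\tag{3.4}$$
Thus $\rho_j\downarrow\rho\ge0$ and $\xi_j\to\xi\in Q$. Since $h_j(\xi_k)\le-\rho_k$ for $k>j$,
$$\langle\xi-x+v_j,\ \xi-y_j\rangle\le-\rho\qquad\text{for all }j.\tag{3.5}$$

**Step 2.** *Every call stops, and $\|w_{m,i}-J_R^{A_i}x_m\|\le\varepsilon_m$ for some $R=R_{m,i}\ge r_*$.*

This is immediate when $r_n\not\to0$ and $i\in\mathcal I$. In the other cases, by (3.4), it suffices to prove $\rho=0$.

We first show that $y_{2k}\to\xi$. For $A_0$ we have $y_{2k}=\xi_{2k}$. Otherwise, for even $j$, multiplying (3.5) by $s_j$ gives $\langle s_j(\xi-x)+\xi_j-y_j,\xi-y_j\rangle\le0$. Hence
$$\|\xi-y_j\|\le\|\xi-\xi_j\|+s_j\|\xi-x\|\to0.$$
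In particular $\xi\in\overline{\operatorname{dom}A}$.

Let $\mathcal D$ be the set of rational convex combinations of $a,y_0,y_1,\dots$. Write $v(u)=\mathcal Au$ if $A=A_0$, and $v(u)=A^0u$ otherwise. Each $u\in\mathcal D$ equals $u_j$ for infinitely many $j$. If $u\in\operatorname{dom}A$, then $(y_j,v_j)\to(u,v(u))$ along these indices, by definition for $A_0$ and by Lemma 2.1(iii) otherwise. So (3.5) yields
$$\rho\le\langle v(u)+\xi-x,\ u-\xi\rangle,\qquad\forall u\in\mathcal D\cap\operatorname{dom}A.\tag{3.6}$$
If (D2) holds, or if $A=A_0$ with $\mathcal A$ continuous, then $\{v(y_{2k})\}$ is bounded. Taking $u=y_{2k}$ in (3.6) gives $\rho=0$.

In the remaining cases, $a\in\operatorname{icr}\overline{\operatorname{dom}A}\subset\operatorname{dom}A$. Let $B$ be the convex hull of $\xi$ and the points $y_{2k}$. It is a bounded subset of $\overline{\operatorname{dom}A}$. Fix a rational $t\in(0,1)$, and put
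$$K=(1-t)B+ta,\qquad q=(1-t)\xi+ta.$$
Since $y_{2k}\to\xi$, the set $\mathcal D\cap K$ is dense in $K$. Lemmas 2.4 and 2.5 provide $u^k\in\mathcal D\cap K\subset\operatorname{dom}A$ with
$$u^k\to q,\qquad\limsup_k\langle v(u^k),u^k-q\rangle\le0.$$
Fix $w\in Aa$. From $u^k-q=(1-t)(u^k-\xi)+t(u^k-a)$ and monotonicity,
$$(1-t)\langle v(u^k),u^k-\xi\rangle\le\langle v(u^k),u^k-q\rangle-t\langle w,u^k-a\rangle.$$
Therefore $\limsup_k\langle v(u^k),u^k-\xi\rangle\le t\langle w,a-\xi\rangle$, and (3.6) gives
$$\rho\le t\langle w+\xi-x,\ a-\xi\rangle.$$
Letting $t\downarrow0$ proves $\rho=0$.

**Step 3.** *The sequences $\{x_m\}$ and $\{z_m\}$ are bounded.*

Let $M$ be $\delta$-strongly monotone and $L$-Lipschitz. For $0<\sigma\le\delta/L^2$,
$$\|(I-\sigma M)z-(I-\sigma M)z'\|^2\le(1-\sigma\delta)\|z-z'\|^2.\tag{3.7}$$
By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex. Thus $P_\Omega(I-\sigma M)$ is a contraction, and its fixed point $p_0$ is the unique solution of (3.3).

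Let $w=w_{m,i}$ and $y=J_R^{A_i}x_m$ be as in Step 2. By Lemma 2.1(i) and $\|x_m-y\|^2\ge\frac12\|x_m-w\|^2-\varepsilon_m^2$,
$$\begin{aligned}\|w-p_0\|^2&\le\|x_m-p_0\|^2-\|x_m-y\|^2+2\varepsilon_m\|x_m-p_0\|+\varepsilon_m^2\\&\le(1+\varepsilon_m)\|x_m-p_0\|^2+3\varepsilon_m-\tfrac12\|x_m-w\|^2.\end{aligned}$$
For $w=w_{m,T}$, inequality (1.1) gives
$$\begin{aligned}\|w-p_0\|^2&=\beta\|x_m-p_0\|^2+(1-\beta)\|T^{k_m}x_m-p_0\|^2-\beta(1-\beta)\|x_m-T^{k_m}x_m\|^2\\&\le(1+\omega_m)\|x_m-p_0\|^2+\omega_m-\frac{\beta-\kappa}{1-\beta}\|x_m-w\|^2.\end{aligned}$$
Put $d_m=\|x_m-z_m\|$, $e_m=3\varepsilon_m+\omega_m=o(\sigma_m)$ and $\nu=\min\{\frac12,\frac{\beta-\kappa}{1-\beta}\}$. Then
$$\|z_m-p_0\|^2\le(1+e_m)\|x_m-p_0\|^2+e_m-\nu d_m^2.\tag{3.8}$$
With $\Gamma_m=\max\{1,\|x_m-p_0\|\}$, this implies $\|z_m-p_0\|\le(1+e_m)\Gamma_m$. For large $m$, (3.7) now gives
$$\begin{aligned}\|x_{m+1}-p_0\|&\le(1-\sigma_m\delta/2)(1+e_m)\Gamma_m+\sigma_m\|Mp_0\|\\&\le(1-\sigma_m\delta/4)\Gamma_m+\sigma_m\|Mp_0\|\le\max\{\Gamma_m,4\|Mp_0\|/\delta\}.\end{aligned}$$
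Both sequences are therefore bounded.

**Step 4.** *If $d_m\to0$ and $x_m\rightharpoonup z$ along a subsequence, then $z\in\Omega$.*

All limits in $m$ are taken along this subsequence. Fix $i\in\{0\}\cup\mathcal I$ and, for $m\ge i$, put $y^m=J^{A_i}_{R_{m,i}}x_m$. By the choice of $z_m$, we have $\|x_m-y^m\|\le d_m+\varepsilon_m\to0$. Hence $y^m\rightharpoonup z$, while the elements $(x_m-y^m)/R_{m,i}\in A_iy^m$ tend to zero. Lemma 2.1(ii) gives $0\in A_iz$. For $i=0$ this means $z\in VI(C,\mathcal A)$.

Also, $\max_{m\le k\le2m}\|x_m-T^kx_m\|\le d_m/(1-\beta)\to0$. For fixed $j$ and $m\ge j$,
$$\|x_m-T^jx_m\|\le\|x_m-T^{m+j}x_m\|+\|T^j(T^mx_m)-T^jx_m\|.$$
By Lemma 2.2, $\limsup_m\|x_m-T^jx_m\|\le\sqrt{c_j/(1-\kappa)}$. Since $c_j\to0$, the same lemma gives $z\in F(T)$.

**Step 5.** *$x_m\to p_0$.*

By (3.7), (3.8) and Step 3, for large $m$,
$$\begin{aligned}\|x_{m+1}-p_0\|^2&\le\|(I-\sigma_mM)z_m-(I-\sigma_mM)p_0-\sigma_mMp_0\|^2\\&\le(1-\sigma_m\delta)\|z_m-p_0\|^2+2\sigma_m\langle Mp_0,p_0-z_m\rangle+O(\sigma_m^2)\\&\le(1-\sigma_m\delta)\|x_m-p_0\|^2+\sigma_m(\zeta_m+o(1)),\end{aligned}$$
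where
$$\zeta_m=2\langle Mp_0,p_0-z_m\rangle-\frac{\nu d_m^2}{2\sigma_m}.$$
Suppose that $\zeta_m\ge\theta>0$ along a subsequence. Then $d_m^2=O(\sigma_m)$ along it, and we may assume $x_m\rightharpoonup z$. By Step 4, $z\in\Omega$. Since also $z_m\rightharpoonup z$, we get $\theta\le2\langle Mp_0,p_0-z\rangle\le0$, which is impossible. Hence $\limsup\zeta_m\le0$, and Lemma 2.3 gives $x_m\to p_0$.

Statement (1) follows from the characterization of $P_\Omega$. Statement (2) follows because $V-\mu f$ is Lipschitz and $(\bar\gamma-\mu\eta)$-strongly monotone. □

For mappings with domain $C$, condition (D1) only asks for a point of $\operatorname{icr}C$. We now show that no algorithm can dispense with the existence of such a point.

**Definition 3.2.** A *resolvent method* with parameters $\{r_n\}$ chooses, for $n=0,1,\dots$, a query $u_n\in H$ and an estimate $x_n\in H$ as functions of the earlier answers $y_0,\dots,y_{n-1}$. It then receives $y_n=J^A_{r_n}u_n$. It may depend on $C$ and on the whole sequence $\{r_n\}$, but has no other access to $A$. In a *randomized* method, $u_n$ and $x_n$ are jointly measurable functions of the earlier answers and a random seed.

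Let $\mathcal S(C)$ be the class of subdifferentials $\partial\varphi$ of proper lower semicontinuous convex functions such that $\operatorname{dom}\partial\varphi=C$ and $\partial\varphi$ has a zero.

**Theorem 3.3.** *Suppose that $\operatorname{icr}C=\emptyset$. There is a positive sequence $\{\delta_n\}$, depending only on $C$, with the following property. If $0<r_n\le\delta_n$ for all $n$, then there is no deterministic or randomized resolvent method whose estimates, for every $A\in\mathcal S(C)$, almost surely converge weakly to a zero of $A$.*

*Proof.* The set $C$ is not a singleton. After a translation and a dilation, which do not change resolvent parameters, we may assume $\pm e\in C$ for a unit vector $e$. Put
$$\alpha_n=7^{-n-1},\qquad R_n=24\cdot2^{n+1}/\alpha_n,\qquad\eta_n=2^{-n-5},$$
and, with the constants of Lemma 2.6,
$$L_n=1+\max_{i\le n}L(R_i,\eta_i),\qquad\delta_n=1/(2L_n^2).$$
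Fix once and for all a choice of $(\ell,z)$ in that lemma for each $(R_n,\eta_n,u)$. Suppose that $r_n\le\delta_n$ for all $n$ and that a method with the stated property exists. We reach a contradiction in four steps.

**Step 1.** *Construction of test functions.*

A *schedule* is a finite or infinite sequence of integers $0=N_0<N_1<\cdots$. Given a schedule and $n\ge0$, let $k$ be the largest index with $N_k\le n$, and put
$$\psi_n(z)=\alpha_{N_k}\big(1+\|z-(-1)^ke\|\big).$$
These functions have a pointwise limit $\psi$. It is zero for an infinite schedule, and equals $\psi_n$ for all large $n$ for a finite one.

Put $g_{-1}(z)=\|z\|-2$. We define nonrandom functions $g_n$ and a *simulated run* of the method recursively. Given the earlier simulated answers, let $u_n$ be the next query. Put $b_n=P_Cu_n$ if $\|P_Cu_n\|\le4$, and $b_n=0$ otherwise. The mean $\mathbb Eb_n$, defined weakly, lies in $C$ and has norm at most $4$. Let $(\ell_n,z_n)$ be the pair chosen for $(R_n,\eta_n,\mathbb Eb_n)$, and put
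$$g_n=\psi_n+\alpha_n(2+\ell_n),\qquad\varphi_n=\max\{g_{-1},g_0,\dots,g_n\}.$$
The simulated answer is
$$y_n=\operatorname*{argmin}_{z\in C}\Big\{\varphi_n(z)+\frac{\|z-u_n\|^2}{2r_n}\Big\}.$$
The simulated estimate $x_n$ depends on the schedule only through $\psi_0,\dots,\psi_{n-1}$.

Define $\varphi=\max\{\psi,\sup_{n\ge-1}g_n\}$ on $C$ and $\varphi=+\infty$ elsewhere. This function is convex and lower semicontinuous. For $z\in C$, we have $g_n(z)\le\psi_n(z)+2\alpha_n\to\psi(z)$. So the supremum defining $\varphi(z)$ is attained by $\psi$ or by some $g_n$. That function is a continuous convex minorant of $\varphi$, and its subgradients at $z$ belong to $\partial\varphi(z)$. Hence $\operatorname{dom}\partial\varphi=C$. Since $\varphi\ge g_{-1}$, the function $\varphi$ has a minimizer. Thus $\partial\varphi\in\mathcal S(C)$.

**Step 2.** *With probability at least $7/8$, the simulated run is the true run on $\partial\varphi$.*

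The random variable $-\ell_n(b_n)$ is nonnegative and has mean less than $\eta_n$. By Markov's inequality, the event
$$G=\{\ell_n(b_n)\ge-1/2\text{ for all }n\}$$
has probability at least $1-\sum2\eta_n=7/8$. We show that $\varphi(y_n)=\varphi_n(y_n)$ on $G$.

If $\|y_n\|\ge3$, then for every $m\ge0$,
$$\psi_m(y_n)+2\alpha_m\le(4+\|y_n\|)/7\le g_{-1}(y_n),$$
and the equality follows.

Let $\|y_n\|<3$. Since $\varphi_n$ is convex and $L_n$-Lipschitz on $H$, we have $y_n=P_C(u_n-r_nv)$ for some $v$ with $\|v\|\le L_n$. Hence $\|y_n-P_Cu_n\|\le1/(2L_n)$. Consequently $b_n=P_Cu_n$ and, on $G$, $\ell_n(y_n)\ge-1$. Therefore
$$g_n(y_n)\ge\psi_n(y_n)+\alpha_n.$$
For $m>n$, either $\psi_m=\psi_n$ or $\psi_m(y_n)\le5\alpha_{n+1}$. In both cases,
$$\psi_m(y_n)+2\alpha_m\le\psi_n(y_n)+\alpha_n\le g_n(y_n).$$
This bounds $g_m(y_n)$ for $m>n$ and, in the limit, $\psi(y_n)$. The equality follows again.

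Since $\varphi\ge\varphi_n$ on $C$ with equality at $y_n$, we have $y_n=J^{\partial\varphi}_{r_n}u_n$. By induction, the two runs coincide on $G$.

**Step 3.** *For a finite schedule with last term $N_k$, every minimizer of $\varphi$ lies within $1/4$ of $e'=(-1)^ke$.*

Put
$$z^*=\frac{23}{24}e'+\frac1{24}\sum_{n\ge0}2^{-n-1}z_n\in C.$$
Then $\|z^*-e'\|\le1/4$ and $g_{-1}(z^*)<0$. Since $\ell_n\le0$ on $C$ and $\ell_n(z_n)=-R_n$, we have $\ell_n(z^*)\le-1/\alpha_n$. Hence $g_n(z^*)\le7\alpha_0-1=0$ for $n\ge0$, and so $\varphi(z^*)=\psi(z^*)$. Every minimizer $z$ satisfies $\psi(z)\le\varphi(z)\le\psi(z^*)$, which gives $\|z-e'\|\le1/4$.

**Step 4.** *Choice of an infinite schedule.*

Suppose that $N_0,\dots,N_k$ have been chosen, and consider this finite schedule. By the assumed convergence and Steps 2 and 3, with probability at least $7/8$ the simulated estimates satisfy $(-1)^k\langle x_n,e\rangle>1/2$ for all large $n$. Choose $N_{k+1}>N_k$ such that
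$$\mathbb P\big((-1)^k\langle x_{N_{k+1}},e\rangle>1/2\big)\ge3/4.\tag{3.9}$$
Appending $N_{k+1}$ and later terms to the schedule does not change $x_{N_{k+1}}$. We thus obtain an infinite schedule whose simulated run satisfies (3.9) for every $k$.

For this run, each of the events
$$\{\langle x_n,e\rangle>1/2\text{ infinitely often}\},\qquad\{\langle x_n,e\rangle<-1/2\text{ infinitely often}\}$$
has probability at least $3/4$. By Step 2, the true run on the corresponding $\partial\varphi\in\mathcal S(C)$ has both properties with probability at least $3/8$. It then has no weak limit, a contradiction. □

**Corollary 3.4.** *For a nonempty closed convex set $C\subset H$, the following are equivalent.*

(a) *$\operatorname{icr}C\ne\emptyset$.*

(b) *For every positive sequence $\{r_n\}$ and every $x\in H$, some deterministic resolvent method converges strongly to $P_{A^{-1}0}x$ for every maximal monotone $A$ that has domain $C$ and a zero.*

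(c) *For every positive sequence $\{r_n\}$, some deterministic or randomized resolvent method almost surely converges weakly to a zero of $A$, for every $A\in\mathcal S(C)$.*

*Proof.* For (a)⇒(b), apply Theorem 3.1(1) with $\mathcal A=0$, $T=I$, $A_1=A$ and a fixed $a_1\in\operatorname{icr}C$. After each resolvent evaluation, report the latest outer iterate. The implication (b)⇒(c) is immediate, and (c)⇒(a) follows from Theorem 3.3. □

**Example 3.5.** Let $r_n\to0$ be arbitrary. We show that the algorithm of [14, Theorem 3.1] can stall, using the notation of that theorem. Take $H=C=\mathbb R$, $\mathcal A=0$, $T=V=I$, $f=0$, $k=l=1$ and $A_1=B_1=\varepsilon I$, where $\varepsilon>0$ and $\varepsilon r_n\le1/8$ for all $n$. Choose
$$\kappa=\gamma_n=c_n=\alpha_n=0,\quad\beta_n=\lambda_n=\tfrac12,\quad\rho=\bar\gamma=1,\quad\eta=\tfrac14,\quad\mu=2,\quad\sigma_n=\varepsilon r_n,$$
and $x=1$. All hypotheses of that theorem hold, and $\Omega=\{0\}$.

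If $x_n=1$, then $1-2\sigma_n\le u_n\le1$ and $z_n=(1-\sigma_n)u_n$. Hence
$$|z_n-1|^2\le9\sigma_n^2\le\frac{2\sigma_n}{1-2\sigma_n}=\theta_n.$$
Thus $1\in C_n\cap Q_n$ and $x_{n+1}=1$. The sequence is constant and does not approach $\Omega$.

**Remark 3.6.**

(1) In [14] the maximal monotone mappings are written as maps $C\to C$. If they are single-valued, then $C=H$, because maximality gives $Az+N_C(z)\subset Az$. In that case (D1) holds automatically, and Theorem 3.1 covers all the problem data and all the sequences $\{r_n\}$ of [14]. If they are multivalued with domain $C$, then Theorems 3.1 and 3.3 determine exactly the sets $C$ on which the conclusion asserted there is attainable.

(2) Theorem 3.1 allows countable families, unbounded $\Omega$, merely continuous $\mathcal A$ and $T$, and every $\kappa<1$, whereas condition (v) of [14] forces $\kappa<1/4$. Conclusion (2) needs neither $\mu>\bar\gamma$ nor the $o(\sigma_n)$ assumptions on the iterates made in [14].

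(3) Unlike the convergence results in [2, 5, 9, 17, 19, 21, 24], Theorem 3.1 places no restriction on $\{r_n\}$, in exchange for (D1) or (D2). By [15], (D1) holds whenever $a_i$ is an interior point of $\operatorname{dom}A_i$, even if this domain is not closed. Condition (D2) holds for $B+N_C$ with $B:C\to H$ continuous and monotone, on any $C$.

(4) If $\operatorname{dom}A_i=H$, one may take $u_j=\xi_j$ at every step of (3.1). Then $y_j\to\xi$, the sequence $\{v_j\}$ is bounded by local boundedness [15], and (3.5) gives $\rho=0$. In general the procedure searches through convex combinations and, under (D1), needs the point $a_i$ as an input. We claim no bound on its running time.
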